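\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qopt}{Q_{\mathrm{opt}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{An Elementary Proof of the Performance Guarantees for Modularity in Power-law Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communities in a network are commonly sought by maximizing \emph{modularity}, which is NP-hard. Dinh and Thai proved that in power-law networks with exponent $\beta$ the maximum can be approximated within $O(\log n)$ when $\beta>1$, and within $2\zeta(\beta-1)$ when $\beta>2$. Their proof combines a reduction to two communities, the semidefinite rounding theorem of Charikar and Wirth, and separate asymptotic estimates for three ranges of $\beta$. We give a short, self-contained proof that needs none of the three. Its main step is a \emph{second-derivative test}: a vector that cannot be improved locally on the $\ell_p$ ball bounds the modularity of every partition. The resulting algorithm is deterministic and has the explicit factor $10\lceil\log_2 n\rceil$. We also derive both of their \emph{sparse metric} theorems from a single formula.
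\end{abstract}

\section{Introduction}
Social, biological and technological networks tend to share two features. Their degrees roughly follow a power law, and their nodes fall into communities, that is, groups with unusually many internal edges. The standard score for a division into communities is the \emph{modularity} of Newman and Girvan \cite{NG04}.

Maximizing modularity is NP-hard \cite{Brandes08}. If weights or parallel edges are allowed, it is NP-hard even to approximate it within any factor \cite{DLT15}. Multiplicative guarantees therefore come in two forms. One can bound the error on a given instance by solving a linear program, as Agarwal and Kempe do \cite{AK08}. Or one can restrict the class of networks, as DasGupta and Desai do for regular graphs \cite{DD13}.

Dinh and Thai \cite{DT11} contributed to both directions. They showed that many constraints of the linear program can be dropped. Their main theorem \cite[Theorem 4]{DT11} gives an $O(\log n)$ approximation in power-law networks with exponent $\beta>1$, and a $2\zeta(\beta-1)$ approximation when $\beta>2$; they develop this line further in \cite{DT13}. Their proof first shows that two communities achieve half of the optimum. It then deletes the diagonal of the modularity matrix and invokes the theorem of Charikar and Wirth \cite{CW04}, which rests on a semidefinite program, a Gaussian projection and a truncation estimate (see also \cite{NRT99,Meg01}). Finally it shows, separately for $\beta>2$, $\beta=2$ and $1<\beta<2$, that the deleted diagonal is negligible next to the modularity obtained by attaching each leaf to its neighbor.

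In this paper we prove the same theorem by elementary means. There are two changes. First, we run a local search on a single vector in the $\ell_p$ ball. It stops when the modularity matrix is dominated by a diagonal matrix, whose trace then bounds the modularity of all partitions, with any number of parts. This replaces both the Charikar--Wirth theorem and the reduction to two communities. Second, we return the better of two partitions, so the diagonal need not be negligible. For the logarithmic factor, all that is then needed from the power law is that the number of leaves be at least five times the maximum degree.

Several ingredients are borrowed. The leaf partition and its use against the diagonal are from \cite{DT11}, and a similar two-step plan appears in \cite{DD13}. Replacing the cube by the $\ell_p$ ball with $p\approx\log n$ is a known device; see Kindler, Naor and Schechtman \cite{KNS10}. The closest precedents for our local search are the works of Montanari \cite{Mon16} and Mei et al.\ \cite{MMMO17}, who turn second-order conditions into global bounds for rank-constrained semidefinite programs. We apply that idea to one vector and a different constraint, so that no semidefinite program has to be solved or rounded.

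\textbf{Organization.} Section \ref{sec:prelim} fixes notation. Section \ref{sec:lp} treats the sparse linear program and is independent of the rest. Section \ref{sec:approx} contains the whole proof of the main theorem. Section \ref{sec:dis} compares it with the original.

\section{Preliminaries}
\label{sec:prelim}
Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertices. We write $A$ for its adjacency matrix, $d_i$ for the degree of $i$, $\Delta$ for the maximum degree, and $n_1$ for the number of \emph{leaves} (vertices of degree one). The normalized modularity matrix and its quadratic form are
\[
M_{ij}=\frac{A_{ij}}{2m}-\frac{d_id_j}{4m^2},\qquad q(y)=y^{\mathrm T}My .
\]
For $C\subseteq V$, let $\mathbf 1_C$ be its indicator vector, $e(C)$ the number of edges inside it, and $\vol(C)=\sum_{i\in C}d_i$. The \emph{modularity} of a partition $\mathcal C$ of $V$ is
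\begin{equation}
\label{eq:Q}
Q(\mathcal C)=\sum_{C\in\mathcal C}q(\mathbf 1_C)
=\sum_{C\in\mathcal C}\left(\frac{e(C)}{m}-\frac{\vol(C)^2}{4m^2}\right).
\end{equation}
Its maximum $\Qopt$ is at most $1$. An approximation within a factor $\rho$ is a polynomial-time algorithm that returns a partition of modularity at least $\Qopt/\rho$.

Each of the two terms defining $M_{ij}$ sums to $1$ over all $i,j$. Hence $\sum_{i,j}M_{ij}=0$ and $\sum_{i,j}|M_{ij}|\le2$. Also $q(y)\le y^{\mathrm T}Ay/(2m)$. It follows that for $y,y'\in[-1,1]^n$,
\begin{equation}
\label{eq:cube}
q(y)\le1,\qquad |q(y)-q(y')|\le4\|y-y'\|_\infty .
\end{equation}

We use one fact from linear algebra. Given a rational symmetric matrix $H$, Gaussian elimination (completing squares) in polynomial time either shows that $H$ is positive semidefinite or finds a rational $u$ with $u^{\mathrm T}Hu<0$ \cite{GLS88}.

\section{Linear Programming and the Sparse Metric}
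\label{sec:lp}
The programs of \cite{AK08,DT11} maximize $-\sum_{i,j}M_{ij}r_{ij}$ over symmetric matrices $r$ with zero diagonal. The entries lie in $\{0,1\}$ for the integer program and in $[0,1]$ for its relaxation. The \emph{complete} program imposes
\[
r_{ij}\le r_{ik}+r_{kj}
\]
for all distinct $i,j,k$. The \emph{sparse} program imposes this only when $k$ is adjacent to $i$ or to $j$.

Dinh and Thai compare the two by growing cliques in the integer case and by shortest paths in the fractional case. Miyauchi and Sukegawa \cite{MS15} extend the result to clique partitioning. Both cases follow from the formula behind Fr\'echet's embedding of a metric into $\ell_\infty$ \cite[Ch.~15]{Mat02}.

\begin{theorem}[Theorems 1 and 2 of \cite{DT11}]
The sparse and complete programs have the same optimal solutions, in both the integer and the fractional case.
\end{theorem}
\begin{IEEEproof}
Let $r$ be optimal for the sparse program, and put
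\[
r^*_{ij}=\max_k|r_{ik}-r_{jk}| .
\]
This is the $\ell_\infty$ distance between two rows of $r$. So $r^*$ satisfies all triangle inequalities, has entries in $[0,1]$, and is integral if $r$ is. Taking $k=j$ gives $r^*_{ij}\ge r_{ij}$. If $ij\in E$, the sparse constraints give $|r_{ik}-r_{jk}|\le r_{ij}$ for all $k$, so $r^*_{ij}=r_{ij}$. If $ij\notin E$, then $M_{ij}<0$. Thus $r^*$ is strictly better than $r$ unless $r^*=r$. Every sparse optimum is therefore feasible for the complete program. As the sparse program is a relaxation of the complete one, their optima coincide.
\end{IEEEproof}

\section{Approximating Modularity in Power-law Networks}
\label{sec:approx}
We first show that in any graph a division into at most two communities can be found that is within $O(\log n)$ of the optimum, up to an additive loss of order $\Delta/m$. In a power-law network the leaves then pay for this loss.

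\subsection{Division into Two Communities}
Assume $n\ge4$, and set
\[
p=2\lceil\log_2n\rceil,\qquad \varepsilon=2^{-p}.
\]
Then $p\ge4$ is even, $n^{2/p}\le2$, and $1/(4n^2)<\varepsilon\le1/n^2$.

To motivate the algorithm, suppose that $q(y)/\|y\|_p^2$ has a nonnegative local maximum at $z$, where $\|z\|_p=1$. The second-derivative test then shows that $M$ is dominated by the diagonal matrix with entries $(p-1)q(z)z_i^{p-2}$. The algorithm checks this condition with slack $\varepsilon$, and moves along any direction that violates it.

\medskip
\noindent\framebox[\columnwidth]{
\begin{minipage}{0.92\columnwidth}
\textbf{Ascent Algorithm} (start from $z=0$)
\begin{enumerate}[i.]
\item Put $w_i=(p-1)\,q(z)\,z_i^{p-2}+\varepsilon$ for all $i$.
\item If $\diag(w)-M$ is positive semidefinite, return $z$.
\item Otherwise find $u$ with $q(u)>\sum_iw_iu_i^2$, scaled so that $\|u\|_\infty=1$.
\item Among the nonzero vectors $y=z\pm\varepsilon u$, choose one that maximizes $q(y)/\|y\|_p^2$.
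\item Replace $z$ by $y/\|y\|_p$, with each entry rounded toward zero to a multiple of $\varepsilon^3/64$. Go to i.
\end{enumerate}
\end{minipage}}
\medskip

\begin{lemma}
\label{lem:ascent}
The algorithm returns in polynomial time a vector $z\in[-1,1]^n$ with
\[
\Qopt\le2p\,q(z)+1/n .
\]
\end{lemma}
\begin{IEEEproof}
We always have $\|z\|_p\le1$, so $z\in[-1,1]^n$ and $q(z)\le1$. We claim that each round increases $q(z)$ by at least $\varepsilon^3/16$. By induction we may assume that $\lambda=q(z)$ is nonnegative.

Let $\avg$ denote the average over the two vectors $y=z\pm\varepsilon u$. In the binomial expansion of $\avg y_i^p$ the odd terms cancel, and the terms of order at least four sum to at most $2^p\varepsilon^4u_i^2=\varepsilon^3u_i^2$. Hence
\[
\avg\|y\|_p^p\le1+\varepsilon^2\sum_i\left(\tbinom p2z_i^{p-2}+\varepsilon\right)u_i^2 .
\]
Apply the tangent bound $t^{2/p}\le1+\frac2p(t-1)$ to $t=\|y\|_p^p$, and multiply by $\lambda$. Since $0\le 2\lambda/p\le1/2$, we get
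\[
\avg\lambda\|y\|_p^2\le\lambda+\varepsilon^2\sum_i(w_i-\varepsilon/2)\,u_i^2 .
\]
On the other hand, by the choice of $u$,
\[
\avg q(y)=\lambda+\varepsilon^2q(u)>\lambda+\varepsilon^2\sum_iw_iu_i^2 .
\]
As $\sum_iu_i^2\ge1$, one of the two vectors has $q(y)>\lambda\|y\|_p^2+\varepsilon^3/2$. It is nonzero and $\|y\|_p\le1+\varepsilon n^{1/p}\le2$, so $q(y)/\|y\|_p^2>\lambda+\varepsilon^3/8$. By (\ref{eq:cube}), rounding costs at most $\varepsilon^3/16$. This proves the claim.

There are thus at most $16\varepsilon^{-3}=O(n^6)$ rounds. Each takes polynomial time: the entries of $z$ have $O(\log n)$ bits, steps ii and iii are Gaussian elimination, and steps iv and v reduce to comparisons of rationals on taking $p$th powers.

When the algorithm stops, $q(\mathbf 1_C)\le\sum_{i\in C}w_i$ for every $C\subseteq V$. Sum this over the communities of an optimal partition. H\"older's inequality gives $\sum_iz_i^{p-2}\le n^{2/p}\le2$, so
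\[
\Qopt\le\sum_iw_i\le2(p-1)\,q(z)+n\varepsilon\le2p\,q(z)+1/n,
\]
as required.
\end{IEEEproof}

To turn $z$ into a partition we use the standard fact that a multilinear function can be moved to a corner of the cube without loss (compare \cite{CW04}).

\begin{lemma}
\label{lem:round}
From a rational $z\in[-1,1]^n$ one can compute in polynomial time a partition $\mathcal S$ into at most two communities with
\[
q(z)\le2Q(\mathcal S)+\frac{\Delta}{2m}.
\]
\end{lemma}
\begin{IEEEproof}
The form $q_0(y)=q(y)+\sum_id_i^2y_i^2/(4m^2)$ has no square terms, so it is affine in each coordinate. Move the coordinates of $z$ one at a time to $1$ or $-1$ without decreasing $q_0$. Call the result $x$, and let $\mathcal S$ divide $V$ by the sign of $x$. Then $2Q(\mathcal S)=\sum_{i,j}M_{ij}(1+x_ix_j)=q(x)$, and
\[
q(z)\le q_0(z)\le q_0(x)=2Q(\mathcal S)+\sum_i\frac{d_i^2}{4m^2}.
\]
Finally, $\sum_id_i^2\le2m\Delta$.
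\end{IEEEproof}

\subsection{Power-law Networks}
As in \cite{DT11}, we use the $P(\alpha,\beta)$ model of Aiello, Chung and Lu \cite{ACL00}. The exponent $\beta$ is a constant, and for each $k\ge1$ the graph has $\lfloor e^\alpha/k^\beta\rfloor$ vertices of degree $k$. Its edges are otherwise arbitrary. With $\zeta(s)=\sum_{k\ge1}k^{-s}$, the definition gives
\begin{equation}
\label{eq:model}
\begin{gathered}
n_1=\lfloor e^\alpha\rfloor,\qquad\Delta\le e^{\alpha/\beta},\\
2m\le\zeta(\beta-1)\,e^\alpha\quad\text{if }\beta>2 .
\end{gathered}
\end{equation}

\begin{theorem}[Theorem 4 of \cite{DT11}, with an explicit factor]
\label{thm:main}
For every $\beta>1$, modularity maximization in $P(\alpha,\beta)$ networks has a deterministic approximation within the factor $10\lceil\log_2n\rceil$. For $\beta>2$ it also has one within the factor $2\zeta(\beta-1)$.
\end{theorem}
\begin{IEEEproof}
Keep only the edges incident to leaves, and let $\mathcal L$ be the partition of $V$ into the resulting components. This is the leaf partition of \cite{DT11}. At least $n_1/2$ edges lie inside its communities. Each community consists of a vertex and the leaves adjacent to it, so its volume is at most $2\Delta$. We bound the squared volumes through the largest one, as is customary (see, e.g., \cite{OPR17}): $\sum_C\vol(C)^2\le2\Delta\cdot2m$. By (\ref{eq:Q}),
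\begin{equation}
\label{eq:leaves}
Q(\mathcal L)\ge\frac{n_1-2\Delta}{2m}.
\end{equation}

We may assume that $\alpha$ exceeds any constant depending on $\beta$, because otherwise $n\le\zeta(\beta)e^\alpha$ is bounded and exhaustive search finds the optimum. Since $\beta>1$, (\ref{eq:model}) then gives
\[
n_1\ge5\Delta\qquad\text{and}\qquad n_1-2\Delta\ge e^\alpha/2 .
\]

Compute $z$ by Lemma \ref{lem:ascent} and $\mathcal S$ by Lemma \ref{lem:round}, and return the better of $\mathcal S$ and $\mathcal L$. We have $1/n\le\Delta/(2m)$, and (\ref{eq:leaves}) gives $\Delta/(2m)\le Q(\mathcal L)/3$. The two lemmas therefore yield
\begin{align}
\label{eq:key}
\Qopt&\le4p\,Q(\mathcal S)+(2p+1)\frac{\Delta}{2m}\\
\nonumber
&\le4p\,Q(\mathcal S)+p\,Q(\mathcal L)\\
\nonumber
&\le5p\max\{Q(\mathcal S),Q(\mathcal L)\}.
\end{align}
This is the first assertion, since $5p=10\lceil\log_2n\rceil$.

If $\beta>2$, then (\ref{eq:model}) and (\ref{eq:leaves}) give
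\[
Q(\mathcal L)\ge\frac{e^\alpha/2}{\zeta(\beta-1)\,e^\alpha}\ge\frac{\Qopt}{2\zeta(\beta-1)},
\]
which is the second.
\end{IEEEproof}

\section{Discussion}
\label{sec:dis}
We have proved the approximation theorem of Dinh and Thai using the binomial theorem, two convexity inequalities and Gaussian elimination. The argument gives somewhat more than the original statement. The algorithm is deterministic, and the factor $10\lceil\log_2n\rceil$ holds in every graph with $n_1\ge5\Delta$, whatever its other degrees.

The two simplifications are independent. A reader willing to assume the Charikar--Wirth theorem and the two-community reduction of \cite{DT11,DD13} can apply them to $q_0$ and obtain (\ref{eq:key}) with other constants. The proof of Theorem \ref{thm:main} then still replaces the three asymptotic computations of \cite{DT11} by the single estimate (\ref{eq:leaves}). Lemma \ref{lem:ascent} removes the need for those two results as well.

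The parameters of the Ascent Algorithm were chosen to keep the proof short. Its bound of $O(n^6)$ rounds is polynomial but impractical, and we claim no gain in speed over semidefinite programming. For $\beta>2$ the constant factor needs only the partition $\mathcal L$, which takes linear time, as in \cite{DT11}.

\end{document}
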